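\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Vl}{\underline{V}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem*{claim}{Statement GM}

\title{Weak Dynamic Programming for Games:\\ Counterexamples and a Dense Family Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Guo and Mounjid's study of GANs training is a weak dynamic
programming principle for zero-sum games, made of a lower and an upper inequality.
This paper first shows that the theorem cannot be proved as stated, because both
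inequalities are false under its hypotheses. It then gives a short proof of a
corrected theorem for the same value function, with the same general noise and
stopping times. Under modified hypotheses, which are verified for controlled
diffusions, the lower inequality holds unchanged and the upper inequality holds up
to the duality gap of the game. Examples show that none of the corrections can be
omitted. When only one player acts, the original statement is recovered under the
original hypotheses.

The proof takes the maximum of countably many conditional rewards and applies
monotone convergence. It uses no covering of the state space, no
$\epsilon$-optimal controls and no measurable selection, and it allows all Borel
test functions.
\end{abstract}

\section{Introduction}

The dynamic programming principle (DPP) compares the value of a control problem
with its expected value at a later stopping time. Its difficult half asks for a
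good continuation control from a random position. \citet{bouchard2011} obtain one
without measurable selection. They replace the value function by a semicontinuous
test function, choose an $\epsilon$-optimal control at every point, and paste
these controls along a countable cover by half-open balls. \citet{bouchard2012}
extend this method to constrained problems.

To analyze hyper-parameters of generative adversarial networks (GANs),
\citet[Theorem 1]{guo2021} state such a weak DPP for a zero-sum game in which both
players choose controls adapted to the noise. Throughout, we refer to the arXiv
version of their paper.

\paragraph{Our work.}
No proof of that theorem at its stated strength exists, simple or otherwise. Its
upper inequality fails for a one-dimensional nondegenerate diffusion, and its lower
inequality fails when the noise has a single jump
(Proposition~\ref{prop:false}).

Theorem~\ref{theo:main} is the corrected statement. It assumes that one player can
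restart while the other keeps her control, and that the reward is semicontinuous in
the controls. In return, it needs neither continuity in the initial position nor
local boundedness of the value. It yields the lower inequality everywhere, and the
upper inequality at every point where the game has a value. The new hypotheses
follow from the old ones when only one player acts (Proposition~\ref{prop:one}),
and they hold for controlled diffusions (Proposition~\ref{prop:diff}).

The simplification is to fix one countable list of continuation controls that works
for every position and every opponent. Each entry is tried at the stopping time.
The best of the first $n$ trials is itself an admissible control, and it remains to
let $n\to\infty$. This replaces the choice of near-optimal controls and radii, the
extraction of a disjoint cover, the $3\epsilon$ estimate, and the treatment of the
uncovered remainder in the three papers above.

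Several ingredients are known. Buckdahn's example in
\citep[Example 8.1]{pham2014}, simplified in \citep[Example 2.1]{possamai2020},
shows that games of control against control may have no value, and
\citet[Remark 2.10]{feinstein2022} point out that their DPP typically fails. Our
first counterexample is an adaptation of Buckdahn's. Stability of conditional
rewards under maxima is classical \citep{neveu1975,elkaroui1981}, and related
pasting arguments are used for games in \citep{buckdahn2008}. Approximation by a
dense set of controls goes back at least to \citep[Chapter 3]{krylov1980}, and
conditioning a control on the past noise is used in \citep{fleming1989}. What we add
is their combination with a list that is dense for all starting times at once, so
that stopping times need no discretization. Two-sided principles without a gap are
known when a player may react to the opponent or to the state
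\citep{fleming1989,buckdahn2008,bayraktar2013,sirbu2014}. They concern different
value functions and are not reproved here.

\paragraph{Notations.}
\begin{itemize}
\item The horizon is $T>0$, and $\mathbb{S}=[0,T]\times\R^d$.
\item A pair of controls is $\nu=(u,v)$. The maximizer chooses $u$ and the
minimizer chooses $v$.
\item For processes $a,a'$ and a stopping time $\theta$, we set
$a\otimes_\theta a'=a\mathbf{1}_{[0,\theta]}+a'\mathbf{1}_{(\theta,T]}$.
\end{itemize}

\section{Games in Controls: Formulation and Counterexamples}

\subsection{Formulation of the Game}

We recall the setting of \citep[Section 4]{guo2021}, which is modeled on
\citep{bouchard2011}. The noise $Y$ is a c\`adl\`ag process with independent
increments on $(\Omega,\F,\Pb)$. Its completed filtration
$\mathbb{F}=(\F_r)_{r\le T}$ satisfies the usual conditions, $\F_0$ is trivial, and
$\F_T=\F$. The increments of $Y$ after time $t$, together with the null sets,
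generate the filtration $\mathbb{F}^t=(\F^t_r)_{r\le T}$. Let $\T^t$ be the set of
$\mathbb{F}^t$-stopping times with values in $[t,T]$.

Player $i\in\{1,2\}$ has a set $\U^i$ of admissible controls, which are progressively
measurable processes. Those that are $\mathbb{F}^t$-progressively measurable form a
nonempty set $\U^i_t$. Thus $\U^i_s\subset\U^i_t$ for $s\ge t$. Put
$\U_t=\U^1_t\times\U^2_t$. An initial position $(t,x)\in\mathbb{S}$ and an admissible
pair $\nu$ determine an $\R^d$-valued state process $X^\nu_{t,x}$. The terminal reward
$f$ is Borel, and admissibility includes the integrability of $f(X^\nu_{t,x}(T))$.
Define $J(t,x;\nu)=\E[f(X^\nu_{t,x}(T))]$ and
\[
V(t,x)=\inf_{v\in\U^2_t}\sup_{u\in\U^1_t}J(t,x;u,v),\qquad
\Vl(t,x)=\sup_{u\in\U^1_t}\inf_{v\in\U^2_t}J(t,x;u,v).
\]
The value function of \citep{guo2021} is $V$. Always $\Vl\le V$, and the game
\emph{has a value} at $(t,x)$ if equality holds there.

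Once $(t,x)\in\mathbb{S}$, $\nu\in\U_t$ and $\theta\in\T^t$ are fixed, we denote the
position reached at $\theta$, and the conditional reward of any $\mu\in\U_t$, by
\[
p=\big(\theta,X^\nu_{t,x}(\theta)\big),\qquad
Z(\mu)=\E\big[f(X^\mu_{t,x}(T))\,\big|\,\F_\theta\big].
\]
In this notation the hypotheses of \citep{guo2021} read as follows.

\begin{Assumption}\label{as:1}
For all $(t,x)\in\mathbb{S}$, $\nu\in\U_t$ and $\theta\in\T^t$:
\begin{enumerate}[label=A.\arabic*]
\item $X^\nu_{t,x}$ is $\mathbb{F}^t$-progressively measurable.
\item If $\nu'\in\U_t$ equals $\nu$ on $[t,\theta]$, and also on $(\theta,T]$ on an
event $A\in\F^t_\theta$, then $X^{\nu'}_{t,x}=X^\nu_{t,x}$ on $A$.
\item $\nu\otimes_\theta\nu'\in\U_t$ for all $\nu'\in\U_t$.
\item
\begin{enumerate}[label=\alph*.]
\item For a.e.\ $\omega$, some $\nu^\omega\in\U_{\theta(\omega)}$ satisfies
$Z(\nu)(\omega)=J(p(\omega);\nu^\omega)$.
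\item If $\theta\le s$ for a constant $s\le T$, and $\nu'\in\U_s$, then
$Z(\nu\otimes_\theta\nu')=J(p;\nu')$ a.s.
\end{enumerate}
\end{enumerate}
\end{Assumption}

\begin{Assumption}\label{as:2}
$V$ is locally bounded.
\end{Assumption}

\begin{Assumption}\label{as:3}
For each admissible pair $\nu$, the map $J(\cdot\,;\nu)$ is continuous on
$\mathbb{S}$.
\end{Assumption}

Given $(t,x)$, a family $(\theta^\nu)_{\nu\in\U_t}$ in $\T^t$, and a Borel function
$\phi$ on $\mathbb{S}$, write
\[
\Phi(\nu)=\E\big[\phi\big(\theta^\nu,X^\nu_{t,x}(\theta^\nu)\big)\big].
\]

\begin{claim}[Theorem 1 of \citealp{guo2021}]
Under Assumptions \ref{as:1}--\ref{as:3},
\begin{align}
V(t,x)&\ge\inf_{v\in\U^2_t}\sup_{u\in\U^1_t}\Phi(u,v)
&&\text{for upper semicontinuous }\phi\le V,\label{eq:L}\\
V(t,x)&\le\inf_{v\in\U^2_t}\sup_{u\in\U^1_t}\Phi(u,v)
&&\text{for lower semicontinuous }\phi\ge V.\label{eq:U}
\end{align}
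\end{claim}

\subsection{Failure of the Two Inequalities}

\begin{prop}\label{prop:false}
Assumptions \ref{as:1}--\ref{as:3} imply neither \eqref{eq:L} nor \eqref{eq:U}, even
when $\theta^\nu$ is one deterministic time for all $\nu$.
\end{prop}

The next two examples prove this.

\paragraph{Counterexample to the upper inequality.}
Let $T=d=1$, let $Y=W$ be a Brownian motion, and fix $k\ge1$ and $\sigma\ge0$. The
controls are all progressively measurable processes with $|u|\le1$ and $|v|\le k$, and
\[
X^\nu_{t,x}(r)=x+\int_t^r(u_\rho+v_\rho)\,d\rho+\sigma(W_r-W_t),\qquad f(x)=|x|.
\]
Assumption~\ref{as:1} holds by Proposition~\ref{prop:diff} below. (For $\sigma=0$ one
may also take $Y\equiv0$, and then it is just the additivity of the integral.)
Assumption~\ref{as:3} holds because
\[
|J(t,x;\nu)-J(t',x';\nu)|\le|x-x'|+(k+1)|t-t'|+\sigma|t-t'|^{1/2}.
\]
We claim that
\begin{equation}\label{eq:bounds}
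1-t\le V(t,x)\le\phi(t,x):=\big(|x|-k(1-t)\big)^++(1-t)+\sigma .
\end{equation}
Against any $v$, the controls $u\equiv1$ and $u\equiv-1$ give terminal states at
distance $2(1-t)$. Their rewards therefore add up to at least $2(1-t)$, which gives
the lower bound. For the upper bound, take the constant $v\in[-k,k]$ that minimizes
$|x+(1-t)v|$. In particular, Assumption~\ref{as:2} holds.

Start from $(0,0)$ and take $\theta=k/(k+1)$, so that $k(1-\theta)=\theta$. With
$v\equiv0$, every $u$ gives $|X^\nu_{0,0}(\theta)|\le\theta+\sigma|W_\theta|$. Hence
\begin{equation}\label{eq:defect}
\inf_v\sup_u\Phi(u,v)\le\frac1{k+1}+2\sigma,\qquad\text{whereas}\qquad V(0,0)\ge1 .
\end{equation}
For $k=1$ and $\sigma=1/8$, inequality \eqref{eq:U} would give $1\le3/4$.

\paragraph{Counterexample to the lower inequality.}
Let $T=2$ and $d=1$. Let $\xi$ be uniform on $(0,1)$, and set
$Y_r=\xi\mathbf{1}_{\{r\ge1\}}$. Take
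\[
X^\nu_{t,x}(r)=x+\int_t^r\mathbf{1}_{\{\rho>1,\ u_\rho=v_\rho\}}\,d\rho,\qquad f(x)=x.
\]
We treat two choices of admissible sets together, since both are needed later. The
controls are all real progressively measurable processes such that, respectively,
\begin{enumerate}[label=(\Roman*)]
\item $u_r(\omega)\in\{-1,0\}$ and $v_r(\omega)\in\{0,\xi(\omega)\}$;
\item $u$ has finite range on $[0,2]\times\Omega$, and each path of $v$ has finite
range.
\end{enumerate}
Conditions A.1--A.3 are immediate. Assumption~\ref{as:3} follows from
\[
J(t,x;\nu)=x+\int_{t\vee1}^2\Pb(u_\rho=v_\rho)\,d\rho .
\]
So does A.4.b, because a pair in $\U_s$ is independent of $\F_s\supset\F_\theta$.

To check A.4.a, note that $\F_r$ is trivial for $r<1$. So a stopping time $\theta$ is
either a.s.\ a constant less than $1$, or a.s.\ at least $1$. In the first case
$\F_\theta$ is trivial and $\mathbb{F}^\theta=\mathbb{F}$, and we take
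$\nu^\omega=\nu$. In the second case $\F_\theta=\F$, and we take the deterministic pair
$u^\omega_\rho=-\mathbf{1}_{\{u_\rho(\omega)\ne v_\rho(\omega)\}}$, $v^\omega\equiv0$.

We now compute $V$. For $s<1$ the minimizer can play $v=\xi\mathbf{1}_{(1,2]}$. This
freezes the state, since $\xi$ a.s.\ avoids the finite range of $u$. For $s\ge1$ the
filtration $\mathbb{F}^s$ is trivial, so each $v\in\U^2_s$ is deterministic up to a
null set. It is then $0$ in case (I), as $\xi$ has no atom, and it has finite range in
case (II). In both cases the maximizer can copy it. Therefore
\[
V(s,y)=y+(2-s)\mathbf{1}_{\{s\ge1\}}.
\]
This function is locally bounded and upper semicontinuous. With $\phi=V$,
$(t,x)=(0,0)$ and $\theta=1$, inequality \eqref{eq:L} would give $0\ge1$. \qed

\paragraph{The gaps in the original proof.}
In the argument for \eqref{eq:U} in \citep{guo2021}, the minimizer's pasted control
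is built from $X^\nu_{t,x}(\theta)$, so it depends on $u$. The last step holds this
control fixed while taking the supremum over $u$. The argument for \eqref{eq:L}
freezes $v\in\U^2_t$ and applies the one-player theorem of \citep{bouchard2011}.
However, $v$ need not belong to $\U^2_s$ for $s>t$. The frozen problem therefore need
not satisfy A.4, and its value at time $s$ need not dominate $\phi$.

\section{Dynamic Programming Principle via Dense Families of Controls}

We keep A.1--A.3, and replace the remaining hypotheses by the following two. The
first is the mixed case of A.4: one player restarts as in A.4.b, while the other
continues as in A.4.a.

\begin{Assumption}\label{as:4}
For all $(t,x)\in\mathbb{S}$, $\nu=(u,v)\in\U_t$ and $\theta\in\T^t$, there are pairs
$(u^\omega,v^\omega)\in\U_{\theta(\omega)}$, defined for a.e.\ $\omega$, with the
following property. For each $s\in[t,T]$ and each $(u',v')\in\U_s$, we have, for a.e.\
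$\omega\in\{\theta\le s\}$,
\[
Z(u\otimes_\theta u',v)(\omega)=J(p(\omega);u',v^\omega),\qquad
Z(u,v\otimes_\theta v')(\omega)=J(p(\omega);u^\omega,v').
\]
\end{Assumption}

\begin{Assumption}\label{as:5}
The sets $\U^1$ and $\U^2$ carry topologies with countable bases. For each
$(t,x)\in\mathbb{S}$, the function $J(t,x;u,v)$ on $\U_t$ is lower semicontinuous in
$u$ for fixed $v$, and upper semicontinuous in $v$ for fixed $u$.
\end{Assumption}

The null set in Assumption~\ref{as:4} may depend on $(s,u',v')$, and
$(u^\omega,v^\omega)$ need not be measurable in $\omega$. No uniformity is required in
Assumption~\ref{as:5}.

\begin{theo}\label{theo:main}
Assume A.1--A.3 and Assumptions \ref{as:4} and \ref{as:5}. Let $(t,x)\in\mathbb{S}$,
let $(\theta^\nu)_{\nu\in\U_t}$ be any family in $\T^t$, and let
$\phi:\mathbb{S}\to[-\infty,\infty]$ be Borel.
\begin{itemize}
\item If $\phi\le V$, then
\begin{equation}\label{eq:main1}
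V(t,x)\ge\inf_{v\in\U^2_t}\sup_{u\in\U^1_t}\Phi(u,v).
\end{equation}
\item If $\phi\ge\Vl$, in particular if $\phi\ge V$, then
\begin{equation}\label{eq:main2}
\Vl(t,x)\le\sup_{u\in\U^1_t}\inf_{v\in\U^2_t}\Phi(u,v)
\le\inf_{v\in\U^2_t}\sup_{u\in\U^1_t}\Phi(u,v).
\end{equation}
\end{itemize}
Thus \eqref{eq:U} holds if the game has a value at $(t,x)$. Whenever $V(t,x)$ and
$\Vl(t,x)$ are finite, it holds with $V(t,x)-\Vl(t,x)$ added to its right-hand side.
\end{theo}

An expectation $\Phi(\nu)$ of the form $\infty-\infty$ may be given any value. The
proof shows that this case occurs only when the bound \eqref{eq:key} below is trivial.

We use one standard fact: if $\zeta$ is integrable and $\F^t_T$-measurable, and
$\theta\in\T^t$, then $\E[\zeta|\F_\theta]$ is $\F^t_\theta$-measurable. Indeed,
independence of the increments gives $\E[\zeta|\F_r]=\E[\zeta|\F^t_r]$ for $r\ge t$.
The right-continuous version of this martingale is therefore $\mathbb{F}^t$-adapted,
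and optional sampling applies. By A.1, every $Z(\mu)$ is thus
$\F^t_\theta$-measurable.

\begin{proof}
(For Theorem \ref{theo:main}). Let $\phi\le V$. Fix $\nu=(u,v)\in\U_t$ and
$\theta=\theta^\nu$. We show that
\begin{equation}\label{eq:key}
\E[\phi(p)]\le\sup_{w\in\U^1_t}J(t,x;w,v).
\end{equation}

\begin{enumerate}
\item \emph{One list of controls serves all starting times.} For each set $O$ in the
countable base of $\U^1$, consider the times $s\in[t,T]$ for which $O$ meets $\U^1_s$.
If there are any, select the largest one or, failing that, a sequence of them
increasing to their supremum. For each selected $s$, pick a control in $O\cap\U^1_s$.
List all the resulting pairs as $(s_n,u_n)$. Since $\U^1_s$ decreases with $s$,
\[
\{u_n: s_n\ge r\}\ \text{ is a dense subset of }\ \U^1_r\ \text{ for every }r\in[t,T].
\]

\item \emph{The list reaches the value.} Put $Z_n=Z(u\otimes_\theta u_n,v)$, and apply
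Assumption~\ref{as:4} to each $(s_n,u_n)$. A lower semicontinuous function has the
same supremum over a dense subset as over the whole set. So, outside one null set,
\[
\sup_nZ_n(\omega)\ \ge\sup_{n:\,s_n\ge\theta(\omega)}J(p(\omega);u_n,v^\omega)
\ =\sup_{w\in\U^1_{\theta(\omega)}}J(p(\omega);w,v^\omega)
\ \ge V(p(\omega))\ \ge\phi(p(\omega)).
\]

\item \emph{Finite maxima are attained.} Let $w,w'\in\U^1_t$ both equal $u$ on
$[0,\theta]$, and let $A=\{Z(w',v)>Z(w,v)\}\in\F^t_\theta$. Then
$\tau=\theta\mathbf{1}_A+T\mathbf{1}_{A^c}$ belongs to $\T^t$. By A.3, the control
$w''=w\otimes_\tau w'$ belongs to $\U^1_t$. It equals $u$ on $[0,\theta]$, $w'$ on $A$,
and $w$ on $A^c$. By A.2,
\[
Z(w'',v)=\max\{Z(w,v),Z(w',v)\}.
\]
By induction, $\max_{j\le n}Z_j=Z(w_n,v)$ for some $w_n\in\U^1_t$.
\end{enumerate}

Since $Z_1$ is integrable, monotone convergence gives
\[
\E[\phi(p)]\le\E\Big[\sup_nZ_n\Big]=\lim_n\E[Z(w_n,v)]=\lim_nJ(t,x;w_n,v),
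\]
which proves \eqref{eq:key}. Taking the supremum over $u$ and then the infimum over
$v$ yields \eqref{eq:main1}.

Finally, exchange the players and replace $f$ by $-f$. The hypotheses are preserved,
and $V$ becomes $-\Vl$. Inequality \eqref{eq:main1} for this game and the test function
$-\phi$ is the first inequality of \eqref{eq:main2}. The second holds for any function
of two variables.
\end{proof}

\paragraph{Some remarks.}
None of the three corrections can be omitted, even if
Assumptions \ref{as:1}--\ref{as:3} are kept.
\begin{itemize}
\item \emph{The gap.} Take $\sigma=0$ in the first counterexample. Then $V(0,0)=1$ by
\eqref{eq:bounds}, and $\Vl(0,0)=0$ because the minimizer can answer $u$ by $-u$. By
\eqref{eq:defect}, inequality \eqref{eq:U} fails by at least $k/(k+1)$. As $k$ is
arbitrary, the term $V-\Vl$ cannot be replaced by $c\,(V-\Vl)$ for any constant $c<1$.

\item \emph{Assumption \ref{as:4}.} In case (I) of the second counterexample, a control
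is determined by the set on which it vanishes. The pseudometric
$(dr\otimes\Pb)(a\ne a')$ is therefore separable on each $\U^i$, and $J$ is Lipschitz
for it. So Assumption~\ref{as:5} holds while \eqref{eq:main1} fails.

\item \emph{Assumption \ref{as:5}.} In case (II), Assumption~\ref{as:4} holds. Take for
$(u^\omega,v^\omega)$ the pair $(u,v)$ if $\theta<1$, and the pair of deterministic
paths $(u(\omega),v(\omega))$ if $\theta\ge1$. Again \eqref{eq:main1} fails.
\end{itemize}

\section{Analysis of One-Player Problems and Diffusion Games}

This section verifies the hypotheses of Theorem~\ref{theo:main} in two settings.

\subsection{One-Player Problems}

Here nothing has to be added to the original hypotheses.

\begin{prop}\label{prop:one}
Suppose that Assumptions \ref{as:1} and \ref{as:3} hold, and that one player has a
single admissible control. Then Assumptions \ref{as:4} and \ref{as:5} hold, and
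$V=\Vl$. Hence \eqref{eq:L} holds for every Borel $\phi\le V$, and \eqref{eq:U} holds
for every Borel $\phi\ge V$.
\end{prop}

\begin{proof}
(For Proposition \ref{prop:one}). Clearly $V=\Vl$. By symmetry, let $\U^2=\{v\}$. The
space $C(\mathbb{S})$, with locally uniform convergence, has a countable base. The
topology induced on $\U^1$ by the map $u\mapsto J(\cdot\,;u,v)\in C(\mathbb{S})$
therefore satisfies Assumption~\ref{as:5}.

In Assumption~\ref{as:4} we have $v'=v^\omega=v$, so the second identity is A.4.a. For
the first, use the stopping time $\theta\wedge s$, as in \citep{bouchard2012}. The event
$A=\{\theta\le s\}$ lies in $\F^t_{\theta\wedge s}$. By A.2, the controls
$u\otimes_\theta u'$ and $u\otimes_{\theta\wedge s}u'$ give the same state on $A$.
Conditional expectations given $\F_\theta$ and $\F_{\theta\wedge s}$ also agree on $A$.
So the first identity is A.4.b at $\theta\wedge s$, restricted to $A$.
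\end{proof}

If the maximizer is the active player, the list of Step 1 with $t=0$ gives
$V(r,y)=\sup_{n:\,s_n\ge r}J(r,y;u_n,v)$. Thus $V$ is Borel, and the choice $\phi=V$
gives the DPP as an equality. The same holds for the minimizer by symmetry.

\subsection{Games Driven by Controlled Diffusions}

Let $Y=W$ be the canonical Brownian motion on Wiener space. Let $\U^i$ consist of all
progressively measurable processes with values in a nonempty closed subset
$\mathbb{U}^i$ of a Euclidean space, and let the state solve
\[
dX_r=b(r,X_r,\nu_r)\,dr+\sigma(r,X_r,\nu_r)\,dW_r .
\]
The coefficients are Borel and continuous in the control. They are Lipschitz and of
linear growth in $x$, uniformly in the other variables. The function $f$ is continuous
with at most quadratic growth.

We use the pseudo-Markov property \citep[Theorem 2.2]{claisse2016}, which concerns one
fixed control and involves no optimization. For a stopping time $\theta$ with values in
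$[t,T]$, let $\omega*\omega'$ be the path that follows $\omega$ until $\theta(\omega)$
and has the increments of $\omega'$ afterwards. For a control $\mu$ that is predictable
in the uncompleted filtration, put $\mu^\omega(\omega')=\mu(\omega*\omega')$. Then
\begin{equation}\label{eq:pm}
\E\big[f(X^\mu_{t,x}(T))\,\big|\,\F_\theta\big](\omega)
=J\big(\theta(\omega),X^\mu_{t,x}(\theta)(\omega);\mu^\omega\big)
\quad\text{for a.e. }\omega .
\end{equation}
The cited theorem is stated for bounded nonnegative Borel rewards. It extends to our
$f$ by monotone convergence applied to $f^+$ and $f^-$, since the state has finite
second moments.

\begin{prop}\label{prop:diff}
This game satisfies Assumptions \ref{as:1}, \ref{as:4} and \ref{as:5}. Hence
Theorem~\ref{theo:main} applies to it.
\end{prop}

\begin{proof}
(For Proposition \ref{prop:diff}). Condition A.3 is clear. Conditions A.1 and A.2 follow
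from strong existence, pathwise uniqueness and the locality of stochastic integrals. For
the same reasons, changing a control after $\theta$ does not change the state at
$\theta$.

Up to a $dr\otimes\Pb$-null set, which does not affect the state, a control in $\U^i_s$
is predictable in the uncompleted filtration of the increments after $s$. Also, $\theta$
is a.s.\ equal to a stopping time of the uncompleted filtration of $W$
\citep[Lemma 3.1]{claisse2016}. Fix such versions, so that
$\theta(\omega*\omega')=\theta(\omega)$. The shift $\mu\mapsto\mu^\omega$ acts on each
player's control separately, and takes its values in $\U_{\theta(\omega)}$. If
$a'\in\U^i_s$ and $\theta(\omega)\le s$, then $(a\otimes_\theta a')^\omega=a'$ on
$(\theta(\omega),T]$, because $\omega*\omega'$ and $\omega'$ have the same increments
after $s$. Now apply \eqref{eq:pm} to the four pairs
\[
(u,v),\qquad(u\otimes_\theta u',v\otimes_\theta v'),\qquad
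(u\otimes_\theta u',v),\qquad(u,v\otimes_\theta v').
\]
The first two give A.4, and the last two give Assumption~\ref{as:4}.

For Assumption~\ref{as:5}, equip $\U^i$ with convergence in $dr\otimes\Pb$-measure,
which comes from a separable pseudometric. Let $\nu^n\to\nu$, and let $X^n$ and $X$ be
the corresponding states started from $(t,x)$. It\^o's isometry and Gronwall's lemma give
\[
\E|X^n_T-X_T|^2\le
C\,\E\int_t^T\big|(b,\sigma)(r,X_r,\nu^n_r)-(b,\sigma)(r,X_r,\nu_r)\big|^2\,dr .
\]
The integrand tends to $0$ in measure and is bounded by a multiple of $1+|X_r|^2$. Hence
$X^n_T\to X_T$ in $L^2$. By continuity and quadratic growth of $f$, the variables
$f(X^n_T)$ converge to $f(X_T)$ in probability and are uniformly integrable. Thus
$J(t,x;\nu^n)\to J(t,x;\nu)$.
\end{proof}

\paragraph{Consequences for GANs training.}
Under the Lipschitz and growth conditions of \citep[Section 5]{guo2021}, the training
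dynamics of that paper are covered by Proposition~\ref{prop:diff}, with progressively
measurable controls.
\begin{itemize}
\item The batch size problem has one player, so both \eqref{eq:L} and \eqref{eq:U} hold
for it.
\item The learning rate game satisfies \eqref{eq:L}, and it satisfies \eqref{eq:U} up to
its duality gap. We do not determine whether that gap vanishes.
\item The general viscosity characterization in \citep[Proposition 1]{guo2021}, which is
deduced from Statement GM, is also false. In the first counterexample with $\sigma=0$,
\eqref{eq:bounds} gives $V(t,x)=1-t$ on $\{|x|<k(1-t)\}$. There $V_x=V_{xx}=0$, so the
Hamiltonian $H$ vanishes and $-V_t+H=1$. Thus $V$ is not a subsolution of $-V_t+H=0$.
\end{itemize}

\end{document}
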